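\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\X{\mathbf X}
\newcommand\x{\mathbf x}
\newcommand\y{\mathbf y}
\newcommand\bR{{\mathbb R}}
\newcommand\bQ{{\mathbb Q}}
\newcommand\e{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\newcommand\tr{\operatorname{tr}}
\newcommand\cL{{\mathcal L}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\begin{center}
\Large The limit spectra of isotropic sample covariance matrices\\ form a non-computable set
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the set of all limiting spectral distributions of sample covariance matrices of $n$ i.i.d.\ isotropic vectors in $\bR^p$, where $p/n\to c>0$ and the coordinates may be arbitrarily dependent. We prove that no algorithm approximates the minimum, over this compact convex set, of the integral of a given polynomial in one variable. Hence the set has no effective parametrization of L\'evy--Khintchine type. The proof is a reduction from an undecidability theorem of Bowen, Chapman, Lubotzky and Vidick. For isotropic vectors of constant length, we also find the exact logarithmic tail asymptotics of every limit law. The Marchenko--Pastur law is the only one of these with bounded support.
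\end{abstract}

\section{Introduction}
Let $\x_p$ be an isotropic random vector in $\bR^p$, that is, $\e\x_p\x_p^\top=I_p$. Form the $p\times n$ matrix $\X_{pn}$ from $n$ independent copies of $\x_p$, and write $\mu_{pn}$ for the empirical spectral distribution (ESD) of $n^{-1}\X_{pn}\X_{pn}^\top$. For $c>0$, let $\cL_c$ be the set of all weak limits of $\e\mu_{pn}$, over all sequences of isotropic vectors and of pairs $(p,n)$ with $n\uparrow\infty$ and $p/n\to c$. By the usual martingale argument, almost sure limits of $\mu_{pn}$ give the same set. Requiring $\e\x_p=0$ changes nothing either, since $\x_p$ may be multiplied by a random sign.

The best known element of $\cL_c$ is the Marchenko--Pastur law $\mu_c$ \cite{MP}. Extending results of Bai and Zhou \cite{BZ} and of Pajor and Pastur \cite{PP}, Yaskov \cite{Y1} showed that the limit is $\mu_c$ under the condition

\smallskip\noindent
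(A) $(\x_p^\top A_p\x_p-\tr A_p)/p\to0$ in probability whenever $\sup_p\|A_p\|<\infty$.
\smallskip

\noindent He also showed that (A) is Lindeberg's condition when the coordinates are centred and independent. A converse, in terms of all projections of $\x_p$, is given in \cite{Y2}.

Other limits appear when (A) fails. A random radial factor leads to compound free Poisson laws \cite{MP,PP,Bo,X}. A random multiple of a random coordinate vector leads to classical compound Poisson laws. Benaych-Georges and Cabanal-Duvillard \cite{BC} found families of laws that interpolate between the two.

For sums of independent scalars, Lindeberg's theorem belongs to a complete theory \cite{S}. The possible limits are the weak limits of compound Poisson laws, their tails are governed by the largest jump, and the L\'evy--Khintchine formula lists them all. It is natural to ask for such a theory behind (A). We show that the first statement has a counterpart for $\cL_c$, and that the second has one for vectors of constant length. Our main result is that the third has no effective counterpart.

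The source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV} on finite permutation actions, which builds on \cite{J}. Our task is to force the structure of such an action on an arbitrary isotropic vector, using only finitely many moments of one limit law. An earlier result in a similar spirit, for densities of subgraphs, is due to Hatami and Norine \cite{HN}.

\section{Main results}
Let $\mathcal F$ be the set of polynomials in $\bQ[\lambda]$ with a positive leading coefficient. For $f\in\mathcal F$, put
\[V_c(f)=\inf_{\mu\in\cL_c}\int f\,d\mu .\]
This is a finite number. A set is \emph{recursively enumerable} if some algorithm lists its elements.

\begin{theorem}\label{t1}
Fix $c>0$. There is no recursively enumerable set $\mathcal P\subset\mathcal F$ such that
\begin{equation}\label{sand}
\{f:V_c(f)\geqslant1\}\subset\mathcal P\subset\{f:V_c(f)\geqslant0\}.
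\end{equation}
In particular, no algorithm computes $V_c(f)$ within $1/3$ for every $f\in\mathcal F$.
\end{theorem}

Thus every sound, mechanically checkable method of proving moment inequalities for the laws in $\cL_c$ misses an inequality that holds with a margin.

The set $\cL_c$ can still be described from the inside. For a finite measure $\nu$ on $\bR^d$, let $S_\nu=\sum uu^\top$, where $u$ runs over a Poisson process with intensity $\nu$. Let $m_\nu$ be the expected ESD of $S_\nu$. Call $\nu$ a \emph{$c$-frame} if
\[\int uu^\top\,d\nu=I_d\quad\text{and}\quad\nu(\bR^d)\leqslant d/c.\]

\begin{proposition}\label{p}
The set $\cL_c$ is compact and convex. It is the weak closure of the laws $m_\nu$, where $\nu$ runs over the $c$-frames in all dimensions.
\end{proposition}

By compactness, there is a least $d_c(k)<\infty$ such that every law in $\cL_c$ is within L\'evy distance $1/k$ of $m_\nu$ for some $c$-frame of dimension at most $d_c(k)$.

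\begin{corollary}\label{cor}
Let $c>0$ be rational.

$(1)$ No algorithm, given $k$, produces a finite set of finitely supported laws, with rational atoms and masses, that is within Hausdorff distance $1/k$ of $\cL_c$ for the L\'evy metric.

$(2)$ The function $d_c(k)$ is not bounded by any computable function.
\end{corollary}

Part (1) gives the precise sense in which there is no L\'evy--Khintchine formula. The set $\cL_c$ is not the image of a parameter space with computable finite $\varepsilon$-nets under a computable map with a computable modulus of continuity.

The tails of the limit laws are much simpler. Let $\y_p$ be an independent copy of $\x_p$.

\begin{theorem}\label{t2}
Let $\x_p$ be isotropic with $|\x_p|^2=p$ a.s. Suppose that $p/n\to c>0$ and $\e\mu_{pn}\to\mu$ weakly. Put
\[R=\inf\{r>0:\ p\,\p(|\x_p^\top\y_p|>rp)\to0\}\in[0,1].\]
If $R=0$, then $\mu=\mu_c$. If $R>0$, then
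\[\lim_{s\to\infty}\frac{-\log\mu(s,\infty)}{s\log s}=\frac1{cR}.\]
In particular, $\mu$ has bounded support only if $\mu=\mu_c$.
\end{theorem}

Here $cR$ plays the role of the largest jump in the tail theorem for infinitely divisible laws \cite[Section 26]{S}. The case $R=0$ is close to a theorem of Boedihardjo \cite{Bo}, who assumes bounded fourth moments of the marginals.

\medskip\noindent{\bf Remark.} The proof of Theorem \ref{t1} also works for isotropic vectors of constant length if $c$ is part of the input. Indeed, the examples in its Step 2 are of this kind for $c=1/t$, and $\cL_{1/t}\subset\cL_1$. We claim nothing for constant length with $c$ fixed, or for non-isotropic vectors.

\section{Proofs}
We use two standard bounds \cite[Appendix A]{BS}. The L\'evy distance between the expected ESDs of random symmetric $d\times d$ matrices $A,B$ is at most $\e\operatorname{rank}(A-B)/d$, and its square is at most $\e\tr|A-B|/d$.

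\begin{proof}[\bf Proof of Proposition \ref{p}]
If $\x_p$ is isotropic, then $p/c$ times the law of $\sqrt{c/p}\,\x_p$ is a $c$-frame $\nu$. Every $c$-frame has this form once mass is added at the origin. If $p/n\to c$, the Poisson number of summands in $S_\nu$ differs from $n$ by $o(p)$ in mean. By the rank bound, $m_\nu$ and $\e\mu_{pn}$ have the same limits.

Placing several $c$-frames on orthogonal subspaces gives a $c$-frame. Its law is the average of the given laws, weighted by dimension. Many copies of one $c$-frame $\nu$ show that $m_\nu\in\cL_c$, and copies of two give convexity of the closure. The set $\cL_c$ is closed by a diagonal argument. It is tight because its elements have mean at most one.
\end{proof}

Call a finite measure $\nu$ on the closed unit ball of $\bR^d$ \emph{contractive} if $\int uu^\top d\nu\leqslant I_d$. Then
\begin{equation}\label{deg}
\nu\{v:|\ip uv|\geqslant\delta\}\leqslant\delta^{-2}\qquad(|u|\leqslant1).
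\end{equation}
If $\nu$ is carried by the unit sphere, its mass is at most $d$.

A \emph{word} is a map $\pi$ from $\{1,\ldots,k\}$ onto a finite set of letters. Each letter $l$ carries a vector $u_l$ in the unit ball and is declared \emph{fixed}, \emph{marked} or \emph{integrated}. Let $M_\pi$ be the integral of
\[u_{\pi(1)}u_{\pi(1)}^\top\cdots u_{\pi(k)}u_{\pi(k)}^\top\]
with respect to $\nu$ in each integrated letter. The next bound is of the kind used by Mingo and Speicher \cite{MS} for graph sums.

\begin{lemma}\label{word}
If $\nu$ is contractive and $a\in\bR^d$, then $\int|a^\top M_\pi|^2\leqslant|a|^2$, where the integral is with respect to $\nu$ in each marked letter. In particular, $\|M_\pi\|\leqslant1$ if no letter is marked.
\end{lemma}
\begin{proof}
Say that a position \emph{opens} if it is the first occurrence of a non-fixed letter, and \emph{closes} if it is the last occurrence of an integrated letter. Evaluate
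\[\ip a{u_{\pi(1)}}\ip{u_{\pi(1)}}{u_{\pi(2)}}\cdots\ip{u_{\pi(k-1)}}{u_{\pi(k)}}\,u_{\pi(k)}^\top\]
from left to right, integrating out each integrated letter after the last factor that contains it. At each stage we have an $L^2$ function of the letters that have been opened and not yet integrated out.

The map $J:b\mapsto\ip b\cdot$ is a contraction from $\bR^d$ to $L^2(\nu)$. Consider the step from $i$ to $i+1$, with $u=u_{\pi(i)}$ and $v=u_{\pi(i+1)}$. With the other variables frozen, it acts as follows.
\begin{itemize}
\item If $i$ closes and $i+1$ opens, it is $JJ^*$.
\item If $i$ closes and $i+1$ does not open, it is the pairing with $Jv$.
\item If $i$ does not close and $i+1$ opens, it is multiplication by the function $Ju$ of the new variable.
\item Otherwise it is multiplication by the number $\ip uv$. We call such a step \emph{plain}.
\end{itemize}
All these maps are contractions. So are the maps given by the first and the last factors.
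\end{proof}

For a polynomial $f=\sum f_k\lambda^k$, put $C_f=|f_0|+\sum_{k\geqslant1}|f_k|k^k$ and
\[\Delta_jf(u_1,\ldots,u_j)=\sum_{B\subset\{1,\ldots,j\}}(-1)^{j-|B|}f\Big(\sum_{i\in B}u_iu_i^\top\Big),\qquad a_j(f)=\frac1d\int\tr\Delta_jf\,d\nu^j.\]

\begin{lemma}\label{exp}
Let $\nu$ be contractive. For all $t>0$,
\begin{equation}\label{taylor}
\int f\,dm_{t\nu}=\sum_{j\geqslant0}\frac{t^j}{j!}a_j(f),\qquad\sum_{j\geqslant0}\frac{|a_j(f)|}{j!}\leqslant C_f.
\end{equation}
For $0<t\leqslant1$, with $C_{f,j}$ depending only on $f$ and $j$,
\begin{equation}\label{fock}
\Big(\frac1d\int\|\Delta_jf\|_{\rm HS}^2\,d\nu^j\Big)^{1/2}\leqslant\Big(\frac{j!}{t^j}\int f^2\,dm_{t\nu}\Big)^{1/2}+C_{f,j}\,t.
\end{equation}
\end{lemma}
\begin{proof}
Write $S=S_{t\nu}$. The Mecke formula gives
\begin{equation}\label{mecke}
\e S^k=\sum_\pi t^{|\pi|}M_\pi .
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\ldots,k\}$, viewed as words whose $|\pi|$ letters are all integrated. There are at most $k^k$ partitions. Also, $\Delta_j\lambda^k$ is the sum of all products of $k$ factors $u_iu_i^\top$ in which every $i\leqslant j$ occurs. Lemma \ref{word} now gives \eqref{taylor}.

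Let $D_u$ be the operator that records the change of a functional when the point $u$ is added. By the Fock space identity \cite[Theorem 1.1]{LP}, every square integrable functional $F$ of the Poisson process satisfies
\[\e F^2=\sum_{j\geqslant0}\frac{t^j}{j!}\int(\e D_{u_1}\cdots D_{u_j}F)^2\,d\nu^j.\]
Apply it to the entries of $f(S)$ and keep only the $j$th term. By the Mecke formula again, $\e D_{u_1}\cdots D_{u_j}S^k$ is a sum of terms $t^vM_\pi$, where $\pi$ has $j$ marked and $v$ integrated letters. The terms with $v=0$ add up to $\Delta_j\lambda^k$. By Lemma \ref{word}, every other term has norm at most $t\sqrt d$ in $L^2(\nu^j;{\rm HS})$. This proves \eqref{fock}.
\end{proof}

Write $\mu^t$ for the image of $\mu$ under $\lambda\mapsto t\lambda$. If $\nu$ is carried by the unit sphere and $\int uu^\top d\nu=I_d$, then, by \eqref{mecke}, the first three moments of $m_{t\nu}$ are
\begin{equation}\label{three}
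t,\qquad t+t^2,\qquad t+3t^2+t^3.
\end{equation}
Conversely, under isotropy these moments fix the length of the vectors.

\begin{lemma}\label{shell}
Let $\mu\in\cL_c$ and $0<t\leqslant1$. If the first three moments of $\mu^t$ are \eqref{three}, then there are contractive measures $\nu_i$ on unit spheres such that all moments of $m_{t\nu_i}$ converge to those of $\mu^t$.
\end{lemma}
\begin{proof}
Take $c$-frames whose laws converge to $\mu$, and restrict them to $\{|u|^2\leqslant K\}$, where $K\geqslant1$ is an integer. This lowers the eigenvalues and removes mass at most $d/K$. For fixed $K$, every moment of the new laws is bounded, by \eqref{taylor} and scaling. Along a subsequence these laws converge, with all moments, to some $\mu_{[K]}$ for every $K$. The laws $\mu_{[K]}$ are stochastically dominated by $\mu$ and tend to $\mu$ weakly. Hence their moments tend to those of $\mu$. Letting $K$ grow slowly, we get a sequence of boundedly supported measures $\nu$ with $\int uu^\top d\nu\leqslant I_d$, such that $m_\nu\to\mu$ weakly and in the first three moments.

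Put $L=1/t$, $\tau=d^{-1}\tr$ and $\Sigma_k=\int|u|^{2k}uu^\top d\nu$. By \eqref{mecke},
\[\tau\Sigma_0\to1,\qquad\tau(\Sigma_0^2+\Sigma_1)\to1+L,\qquad\tau(\Sigma_0^3+3\Sigma_0\Sigma_1+\Sigma_2)\to1+3L+L^2.\]
Since $0\leqslant\Sigma_0\leqslant I_d$, we have $\tau\Sigma_0^k\to1$, $\tau\Sigma_1\to L$ and $\tau\Sigma_2=O(1)$. By the Cauchy--Schwarz inequality,
\[0\leqslant\tau((I_d-\Sigma_0)\Sigma_1)\leqslant\big(\tau(I_d-\Sigma_0)\,\tau\Sigma_2\big)^{1/2}\to0.\]
Thus $\tau\Sigma_2\to L^2$, and so $d^{-1}\int|u|^2(|u|^2-L)^2\,d\nu\to0$.

Let $\varepsilon\to0$ so slowly that the vectors with $|t|u|^2-1|>\varepsilon$ contribute $o(d)$ to $\int|u|^2d\nu$. Discard them, normalize the other vectors, and multiply the resulting measure by $(1-\varepsilon)/t$. This gives a contractive measure $\nu_i$ on the sphere. Under the natural coupling, $\e\tr|tS_\nu-S_{t\nu_i}|=o(d)$. Hence $m_{t\nu_i}\to\mu^t$ weakly, and the moments converge by \eqref{taylor}.
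\end{proof}

We use the following result. It combines the main theorem of \cite{BCV} with the reduction from tailored games to subgroup tests in \cite{BCLV}. We have merged all challenges of a test into one.

\begin{theorem}[\cite{BCLV,BCV}]\label{al}
There is an algorithm that, given a Turing machine $T$, outputs a finitely generated free group, a finite subset $W$ of it and a family $\mathcal A$ of subsets of $W$ with the following properties. In an action of the group, say that a point $x$ passes if $\{w\in W:wx=x\}\in\mathcal A$.

$(1)$ If $T$ halts, there is an action on a nonempty finite set in which every point passes.

$(2)$ If $T$ does not halt, there is $\varepsilon_0>0$ such that, in every action on a nonempty finite set, a proportion at least $\varepsilon_0$ of the points fail.
\end{theorem}

We recode this as a condition on triples of vertices. Consider finite simple graphs with coloured edges, and give non-edges the symbol $0$, which is not a colour. A \emph{pattern} is a multiset $\{r,s,q\}$, where $r,s$ are colours and $q$ is a colour or $0$. Any three distinct vertices that span at least two edges determine a pattern. Given a list of \emph{allowed} patterns, call a graph \emph{admissible} if all its patterns are allowed. The other patterns are \emph{forbidden}. Sums over $x\sim y$ run over ordered pairs of adjacent vertices.

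\begin{lemma}\label{graph}
Given $T$, one can compute an integer $D$, a finite set of colours and a list of allowed patterns with the following properties.

$(1)$ No allowed pattern repeats a colour.

$(2)$ If $T$ halts, there is a nonempty $D$-regular admissible graph.

$(3)$ If $T$ does not halt, there is $D'<D$ such that $\sum_{x\sim y}z_xz_y\leqslant D'\sum_xz_x^2$ for every admissible graph and all weights $z_x\geqslant0$.
\end{lemma}
\begin{proof}
We may assume that the group is nontrivial and that $W$ is a ball of radius $\rho\geqslant1$ about the identity. The symbol $\sigma$ denotes a generator or its inverse. Put $D=2|W|+1$ and fix a set of $D^3+1$ \emph{labels}.

Consider triples $\alpha=(\ell_\alpha,B_\alpha,\phi_\alpha)$, where $\ell_\alpha$ is a label, $B_\alpha$ is a set of $D$ other labels, and $\phi_\alpha:W\to B_\alpha\cup\{\ell_\alpha\}$. Write $\alpha\to\beta$ if
\[\phi_\alpha(w\sigma)=\phi_\beta(w)\quad\text{whenever }\phi_\alpha(\sigma)=\ell_\beta\text{ and }w,w\sigma\in W.\]
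A \emph{type} is a triple with $\phi_\alpha(1)=\ell_\alpha$, $\phi_\alpha^{-1}(\ell_\alpha)\in\mathcal A$ and $\alpha\to\alpha$. A \emph{colour} is an unordered pair $\alpha\beta$ of types such that
\[\ell_\alpha\in B_\beta,\quad\ell_\beta\in B_\alpha,\quad B_\alpha\cap B_\beta\neq\varnothing,\quad\alpha\to\beta,\quad\beta\to\alpha.\]
We allow all patterns $\{\alpha\beta,\beta\gamma,\gamma\alpha\}$. We also allow $\{\alpha\beta,\alpha\gamma,0\}$ if $\ell_\beta\neq\ell_\gamma$, $\ell_\beta\notin B_\gamma$ and $\ell_\gamma\notin B_\beta$. Part (1) is clear.

Suppose that $T$ halts. In the action from Theorem \ref{al}(1), join $x$ to all points $wx\neq x$, $w\in W$. Take two copies of this graph, and join the two copies of each vertex of degree less than $|W|$. Repeat until the graph is $|W|$-regular. Take two copies once more, and join each vertex to its copy and to the neighbours of that copy. The result is $D$-regular, and every edge lies in a triangle. Its vertex set is a disjoint union of copies of the action.

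Label the vertices greedily so that distinct vertices at distance at most three have distinct labels. Give $x$ the type that consists of its label, the set of labels of its neighbours, and the map sending $w$ to the label of $wx$. Colour each edge by the types of its ends. If $y,z$ have a common neighbour and a neighbour of $z$ has the label of $y$, then that neighbour is $y$. So the graph is admissible, and (2) holds.

Now take any admissible graph. The colours at a vertex $x$ are distinct, and any two of them share a type. If there are at least four, they all share one type $\alpha$, because a pairwise intersecting family of at least four two-element sets is a star. Their other types have distinct labels in $B_\alpha$. Hence all degrees are at most $D$. Call $x$ \emph{full} if its degree is $D$. Such a vertex has a type $\alpha=(\ell_x,B_x,\phi_x)$, and it has exactly one edge for each label in $B_x$.

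Let $x$ be full of type $\alpha$, let $xy$ have colour $\alpha\beta$, and let $y$ be full. We claim that $y$ has type $\beta$. Choose an edge $xz$ of colour $\alpha\gamma$ with $\ell_\gamma\in B_\alpha\cap B_\beta$. The pattern $\{\alpha\beta,\alpha\gamma,0\}$ is forbidden, so $yz$ has colour $\beta\gamma$. Thus $y$ meets both $\alpha\beta$ and $\beta\gamma$, which proves the claim.

For a full vertex $x$, let $\sigma x=x$ if $\phi_x(\sigma)=\ell_x$. Otherwise let $\sigma x$ be the other end of the edge for the label $\phi_x(\sigma)$. If $x$ and $\sigma x$ are both full, then
\begin{equation}\label{shift}
\phi_x(w\sigma)=\phi_{\sigma x}(w)\qquad(w,w\sigma\in W).
\end{equation}
Taking $w=\sigma^{-1}$ gives $\sigma^{-1}(\sigma x)=x$. So each generator defines a partial bijection between full vertices. Extend it to a permutation of all vertices in any way. This defines an action of the free group.

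Suppose that all vertices within distance $\rho$ of $x$ are full. By \eqref{shift}, the label of $wx$ is $\phi_x(w)$ for $w\in W$. Moreover, $wx$ is equal or adjacent to $x$, by induction on the length of $w$. Indeed, let $y=w'x$ be equal or adjacent to $x$, and let $z=\sigma y$ with $\sigma w'\in W$. There is nothing to prove unless $x,y,z$ are distinct. In that case $x$ and $z$ are neighbours of $y$, and $\ell_z\in B_x\cup\{\ell_x\}$, so admissibility forces $x\sim z$. It follows that $wx=x$ exactly when $\phi_x(w)=\ell_x$. Hence $x$ passes.

If $T$ does not halt, a proportion at least $\varepsilon=\varepsilon_0(D+1)^{-\rho}$ of the vertices are therefore not full. So every admissible graph has average degree at most $D-\varepsilon$. Apply this to the subgraphs induced on the level sets $\{x:z_x^2>s\}$ and integrate in $s$, as in Cheeger's inequality. If $\sum z_x^2=1$, we get $b:=\sum_{x\sim y}\min(z_x,z_y)^2\leqslant D-\varepsilon$. Also $\sum_{x\sim y}\max(z_x,z_y)^2\leqslant2D-b$. Hence
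\[\sum_{x\sim y}z_xz_y\leqslant\sqrt{b(2D-b)}\leqslant\sqrt{D^2-\varepsilon^2}.\qedhere\]
\end{proof}

Give the colours distinct weights $\theta_r\in(0,1/(2D))$, and put $\theta_0=0$. A coloured graph defines a symmetric matrix $G$ with $G_{xx}=1$ and $G_{xy}=\theta_r$, where $r$ is the symbol of the pair $xy$. For $j=2,3$, let $K_j$ consist of $0$ and the eigenvalues of all matrices $(G_{x_ax_b})_{a,b\leqslant i}$, where $i\leqslant j$ and $x_1,\ldots,x_i$ are vertices of an admissible graph, not necessarily distinct. These sets are finite, and $K_2=\{0,1,2\}\cup\{1\pm\theta_r\}$.

\begin{lemma}\label{weights}
One can compute rational weights with the following property. If $\{r,s,q\}$ is forbidden, then every symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $\pm\theta_r,\pm\theta_s,\pm\theta_q$ has an eigenvalue outside $K_3$.
\end{lemma}
\begin{proof}
The property is open in the weights and decidable for rational weights. So it suffices to prove it for algebraically independent weights, after which a search finds rational ones. In the variable $y=\lambda-1$, the characteristic polynomial in question is
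\begin{equation}\label{cubic}
y^3-(\theta_r^2+\theta_s^2+\theta_q^2)y\mp2\theta_r\theta_s\theta_q.
\end{equation}
For three distinct colours it is irreducible over $\bQ(\theta)$. Indeed, a root would be a polynomial dividing $\theta_r\theta_s\theta_q$, of degree one by homogeneity, and substitution excludes this.

The minimal polynomials of the elements of $K_3-1$ are among
\[y+1,\quad y,\quad y-1,\quad y-2,\quad y\pm\theta_r,\quad y^2-y-2\theta_r^2,\]
the polynomials $y^2-\theta_r^2-\theta_s^2$ for allowed $\{r,s,0\}$, and the cubics \eqref{cubic} for allowed patterns of three colours. For a forbidden pattern, \eqref{cubic} has an irreducible factor outside this list:
\begin{itemize}
\item the cubic itself, if the pattern has three distinct colours;
\item $y^2-\theta_r^2-\theta_s^2$ for $\{r,s,0\}$, including the case $r=s$;
\item $y^2\mp\theta_qy-2\theta_r^2$ for $\{r,r,q\}$ with $q\neq0,r$;
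\item $y\mp2\theta_r$ for $\{r,r,r\}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
{\it Step 1. The constraints.} Given $T$, compute the data of Lemmas \ref{graph} and \ref{weights}. For $j=2,3$, multiply $\lambda$ by the characteristic polynomials of the matrices that define $K_j$, and let $g_j$ be the cube of the product. Then $g_j\in\bQ[\lambda]$ has zero set $K_j$, and each zero has order at least three. By Hermite interpolation, choose $h_1,h_2\in\bQ[\lambda]$ with $h_1''(1)=h_2''(1)=0$ such that, on $K_2$,
\[h_1\text{ is the indicator of }\{2\},\qquad h_2\text{ is the indicator of }\{1+\theta_r:r\neq0\}.\]
Let $C$ be the largest of the constants $C_f$ for $f=g_2^2,g_3^2,h_1,h_2$. Let $Q>3$ exceed the degrees of these polynomials.

For $y\in\bR^Q$ and $\deg f\leqslant Q$, write $f[y]=f_0+\sum_{k\geqslant1}f_ky_k$. Fix a rational $t_0\in(0,\min(1,1/c)]$. For rational $t\in(0,t_0]$, let $\mathcal C_t$ be the set of $y\in\prod_{k\leqslant Q}[0,k^k]$ such that $y_1,y_2,y_3$ are the numbers \eqref{three} and
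\begin{equation}\label{con}
g_2^2[y]\leqslant Ct^3,\quad g_3^2[y]\leqslant Ct^4,\quad\Big|h_1[y]-\frac{t^2}8\Big|\leqslant Ct^3,\quad\Big|h_2[y]-\frac{Dt^2}8\Big|\leqslant Ct^3.
\end{equation}
This is a compact rational polytope, computable from $T$ and $t$. Call $t$ \emph{feasible} if the first $Q$ moments of $\mu^t$ form a point of $\mathcal C_t$ for some $\mu\in\cL_c$.

\medskip{\it Step 2. If $T$ halts, every $t$ is feasible.} Take a $D$-regular admissible graph on $d$ vertices. Using disjoint copies, we let $d\to\infty$. Since $\|G-I_d\|\leqslant1/2$, the matrix $G$ is the Gram matrix of unit vectors $u_x\in\bR^d$. The matrix $\Sigma=I_d-\frac12\sum_xu_xu_x^\top$ satisfies $0\leqslant\Sigma\leqslant I_d$ and $\tr\Sigma=d/2$. Let $s_i$ and $e_i$ be its eigenvalues and orthonormal eigenvectors. With independent random signs $\xi_i$, put
\[v=\sqrt{2/d}\sum_i\xi_i\sqrt{s_i}\,e_i,\qquad\nu=\frac12\sum_x\delta_{u_x}+\frac d2\,{\rm Law}(v).\]
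Then $\nu$ is carried by the unit sphere, has mass $d$, and satisfies $\int uu^\top d\nu=I_d$. Khintchine's inequality gives $\e|\ip vu|^k=O(d^{-k/2})$ for each $k$, uniformly in $|u|\leqslant1$.

Fix $j\in\{2,3\}$ and draw at most $j$ vectors independently from $\nu/d$. In their Gram matrix, replace by zero all off-diagonal entries that involve a copy of $v$. The new matrix has its eigenvalues in $K_j$, and the change has norm $O(d^{-1/2})$ in $L^6$. As $g_j^2$ vanishes to order six on $K_j$, the expected trace of $g_j^2(\sum u_iu_i^\top)$ is $O(d^{-3})$. Hence
\[a_i(g_j^2)=O(d^{\,i-4})\to0\qquad(i\leqslant j).\]

For $h=h_1,h_2$, we have $a_0(h)=a_1(h)=0$ and
\begin{equation}\label{pair}
\tr\Delta_2h(u,u')=h(1+r)+h(1-r)=O(r^4),\qquad r=|\ip u{u'}|.
\end{equation}
So pairs that involve a copy of $v$ contribute $O(1/d)$ to $a_2(h)$. Counting the other pairs gives $a_2(h_1)\to1/4$ and $a_2(h_2)\to D/4$.

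By \eqref{taylor} and \eqref{three}, the moments of any limit point of $m_{t\nu}$ form a point of $\mathcal C_t$. The image of $t\nu$ under $u\mapsto u/\sqrt t$ is a $c$-frame, since $t\leqslant1/c$. By Proposition \ref{p}, $t$ is feasible.

\medskip{\it Step 3. If $T$ does not halt, some $t$ is not feasible.} Suppose that every $t$ is feasible, and let $t\to0$. By Lemma \ref{shell}, there are contractive measures $\nu=\nu_t$ on unit spheres, in dimensions $d=d_t$, such that the moments of $m_{t\nu}$ satisfy \eqref{con} with $C+1$ in place of $C$. Lemma \ref{exp} gives
\begin{equation}\label{lim}
a_2(g_2^2)\to0,\quad a_2(h_1)\to\frac14,\quad a_2(h_2)\to\frac D4,\quad\frac1d\int\|\Delta_jg_3\|_{\rm HS}^2\,d\nu^j\to0\quad(j=2,3).
\end{equation}

Call $|\ip uv|$ the \emph{overlap} of $u$ and $v$. Let $\Lambda$ be the image of $\nu^2/d$ under the overlap map, so that $\int r^2d\Lambda\leqslant1$. Put $\Theta=\{0,1\}\cup\{\theta_r\}$. For $r\in[0,1]$, we have $g_2(1+r)=0$ only if $r\in\Theta$. Hence, by \eqref{lim}, the $\Lambda$-measure of any closed set disjoint from $\Theta$ tends to zero. By \eqref{pair}, overlaps below $\eta$ contribute $O(\eta^2)$ to $a_2(h_i)$. So, for each sufficiently small fixed $\delta>0$,
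\begin{equation}\label{freq}
\Lambda[1-\delta,1]\to\frac14,\qquad\sum_{r\neq0}\Lambda[\theta_r-\delta,\theta_r+\delta]\to\frac D4.
\end{equation}

Fix $\delta$ such that $2\delta+\sqrt{2\delta}$ is less than all gaps in $\Theta$. Call two vectors \emph{twins} if their overlap is at least $1-\delta$. Give a pair the symbol $r$, possibly $0$, if its overlap is within $\delta$ of $\theta_r$. All other pairs are \emph{bad}, and they have $\nu^2$-measure $o(d)$. A triple is \emph{bad} if its three pairs have symbols that form a forbidden pattern. By Lemma \ref{weights} and continuity, we can choose $\delta$ so small that every bad triple satisfies
\[\|g_3(uu^\top+vv^\top+ww^\top)\|_{\rm HS}\geqslant\delta.\]
Since $g_3(0)=g_3(1)=0$, the matrix on the left equals
\[\Delta_3g_3(u,v,w)+\Delta_2g_3(u,v)+\Delta_2g_3(u,w)+\Delta_2g_3(v,w).\]
In a bad triple, each vector has overlap at least $\delta$ with one of the other two. By \eqref{deg}, integrating out one variable over the bad triples costs a factor at most $2\delta^{-2}$. So \eqref{lim} shows that bad triples have $\nu^3$-measure $o(d)$.

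Fix $N$ and sample a Poisson process with intensity $N\nu$, counting points with multiplicity. Delete all points that belong to a bad pair or a bad triple. Their expected number is $o(d)$. By \eqref{deg}, in the graph of overlaps at least $\delta$ the expected sum of squared degrees is $O(d)$. By the Cauchy--Schwarz inequality, the deletion therefore removes $o(d)$ twin or coloured pairs in mean.

If $u,u'$ are twins, their overlaps with any unit vector differ by at most $\sqrt{2\delta}$. So, on the remaining points, being twins is an equivalence relation, and the symbol of any other pair depends only on the two classes. The classes thus form an admissible graph. Let $z_x$ be their sizes. By \eqref{freq} and the Mecke formula,
\[\e\sum_{x\sim y}z_xz_y=N^2d\Big(\frac D4+o(1)\Big),\qquad\e\sum_xz_x^2\leqslant N^2d\Big(\frac14+o(1)\Big)+Nd.\]
Lemma \ref{graph}(3) gives $D\leqslant D'(1+4/N)$. This is false for large $N$.

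\medskip{\it Step 4. Separation.} Suppose that $\mathcal P$ is recursively enumerable and satisfies \eqref{sand}. We claim that $T$ does not halt if and only if there are a rational $t\in(0,t_0]$ and $f\in\mathcal F$ of degree $Q$ such that
\begin{equation}\label{cert}
f(t\lambda)\in\mathcal P\quad\text{and}\quad f[y]<0\text{ for all }y\in\mathcal C_t.
\end{equation}
If \eqref{cert} holds, then $t$ is not feasible, and $T$ does not halt by Step 2.

Conversely, let $T$ not halt, and take a non-feasible $t$ from Step 3. Let $\mathcal M_t$ be the set of $y\in\bR^Q$ such that, for some $\mu\in\cL_c$,
\[y_k=\int\lambda^k\,d\mu^t\quad(k<Q),\qquad y_Q\geqslant\int\lambda^Q\,d\mu^t.\]
This set is nonempty and convex. It is closed, by compactness of $\cL_c$, uniform integrability of the lower powers and Fatou's lemma. It is disjoint from the compact convex set $\mathcal C_t$. Hence some real polynomial $f$ of degree at most $Q$ has $f[y]\geqslant1$ on $\mathcal M_t$ and $f[y]\leqslant-1$ on $\mathcal C_t$. Necessarily $f_Q\geqslant0$.

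Add $\eta(1+\lambda^Q)$ to $f$, and then move each coefficient by less than $\eta/(Q+1)$ to make it rational. The new polynomial lies in $\mathcal F$, has degree $Q$, and is at least $f$ on $[0,\infty)$. For small $\eta>0$ it satisfies \eqref{cert}. This proves the claim.

The second condition in \eqref{cert} is decidable by linear programming. So the non-halting machines would be recursively enumerable, which is impossible. Finally, an algorithm computing $V_c$ within $1/3$ would give a set $\mathcal P$ as in \eqref{sand}, namely the set of $f$ with output above $1/2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
An algorithm as in (1) would compute $\min_{\cL_c}\int\varphi\,d\mu$ to any accuracy, for every bounded continuous $\varphi$ on $[0,\infty)$ with finitely many rational linear pieces. Let $\mathcal P$ be the set of $f\in\mathcal F$ that dominate such a $\varphi$ with a positive minimum. This set would be recursively enumerable. Every $f\in\mathcal F$ is an increasing limit of such functions, so monotone convergence and compactness of $\cL_c$ give \eqref{sand}. This contradicts Theorem \ref{t1}.

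For (2), call $\nu$ a \emph{subframe} if $\int uu^\top d\nu\leqslant I_d$ and $\nu(\bR^d)\leqslant d/c$. Then $m_\nu\in\cL_c$. To see this, multiply $\nu$ by $1-\eta$, supply the missing covariance by long vectors of total mass at most $\eta d/c$, and let $\eta\to0$ in the rank bound.

Now take any $c$-frame of a given dimension $d$. Discard the vectors with $|u|^2>K$, shrink the others slightly, round them to a fine rational grid, and round the masses down to multiples of a small rational number. The shrinking ensures that the result is a subframe. The rank and trace bounds control the error of each operation explicitly. So, given $d$ and $\eta$, we can list finitely many rational atomic subframes whose laws approximate those of all $d$-dimensional $c$-frames within $\eta$. Each listed law is computable, by truncating the Poisson sum. A computable bound on $d_c(k)$ would thus give an algorithm as in (1).
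\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
We may assume that $\x_p$ is symmetric. Put $t=1/c$, and let $\nu$ be $p$ times the law of $\x_p/\sqrt p$. Then $\nu$ is carried by the unit sphere, $\int uu^\top d\nu=I_p$, and
\[p^{-1}\nu^2\{|\ip uv|>r\}=p\,\p(|\x_p^\top\y_p|>rp).\]
As in Proposition \ref{p}, $m_{t\nu}\to m:=\mu^t$ weakly. All moments converge, by \eqref{taylor}.

\medskip{\it Upper bound.} Take $r\in(R,1]$, or $r=1$ if $R=1$. Pairs with overlap above $r$ have $\nu^2$-measure $o(p)$. Let $\pi$ be a word with all letters integrated. Let $b(\pi)$ be the number of its plain steps that join distinct letters, in the sense of Lemma \ref{word}. We claim that
\begin{equation}\label{plain}
p^{-1}|\tr M_\pi|\leqslant r^{b(\pi)}+o(1).
\end{equation}
Insert the indicator of $|\ip uv|\leqslant r$ in each of these steps. By the proof of Lemma \ref{word}, the resulting matrix has norm at most $r^{b(\pi)}$.

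The change in the trace is a sum of $b(\pi)$ terms. In each term, one step $i\to i+1$ carries the indicator of $|\ip uv|>r$, and the earlier steps carry no indicator. Let $F_a$ be the function obtained just before this step, starting from the coordinate vector $a$. For fixed $u,v$, integrate $\sum_aF_a^2$ over its other variables. The result is the trace of a word with fixed letters $u,v$ and all other letters integrated. By cyclicity it has the form $u^\top Mu$, and $\|M\|\leqslant1$ by Lemma \ref{word}. The later steps are contractions. So the term is at most $(p\,\nu^2\{|\ip uv|>r\})^{1/2}=o(p)$, by the Cauchy--Schwarz inequality. This proves \eqref{plain}.

A word with $j$ letters has at most $2j$ steps that are not plain. Give a map $\{1,\ldots,k\}\to\{1,\ldots,j\}$ a factor $r$ for every change of letter. The total weight of these maps is $j(1+r(j-1))^{k-1}$. By \eqref{mecke} and \eqref{plain},
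\[\int\lambda^k\,dm\leqslant\frac1r\sum_{j\geqslant0}\frac{(t/r^2)^j}{j!}(1+rj)^k,\qquad\int e^{z\lambda}\,dm\leqslant\frac1r\exp\big(z+tr^{-2}e^{rz}\big)\quad(z>0).\]
Markov's inequality with $z=r^{-1}\log s$ gives
\begin{equation}\label{up}
m(s,\infty)\leqslant\exp\big(-r^{-1}s\log s+O(s)\big).
\end{equation}

\medskip{\it The case $R=0$.} The trace of $M_\pi$ does not change if we delete a letter that occurs once, or merge two cyclically adjacent equal letters. These moves reduce a non-crossing partition to the empty word, so its trace is $p$. They reduce a crossing partition to a nonempty word in which every letter occurs at least twice and adjacent letters differ. In such a word, the step that leads to the first repetition is plain. Hence its trace is $o(p)$, by \eqref{plain} with $r\to0$. The moments of $m$ are therefore the sums of $t^{|\pi|}$ over non-crossing partitions. This means that $\mu=\mu_c$.

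\medskip{\it Lower bound.} Let $0<r_1<r_2<r<R$. Call $(u,v)$ an \emph{edge} if $\ip uv\geqslant r$. Along a subsequence, the edges have $\nu^2$-measure at least $2\gamma p$ for some $\gamma>0$. Put $H=4/r^4$. Below, $\gamma_1,\gamma_2,\gamma_3>0$ depend only on $\gamma,r,r_1,r_2$.

Let $\omega$ be a restriction of $\nu$ for which the edges have measure at least $\gamma p$. We claim that there are a set $E$ and a unit vector $e$ such that
\begin{equation}\label{cluster}
\gamma_2\leqslant\omega(E)\leqslant H,\qquad\ip ue\geqslant\sqrt{r_1}\quad(u\in E).
\end{equation}
Put $B(u)=\{v:\ip uv\geqslant r\}$. Then $|\int_{B(u)}v\,d\omega|\geqslant r\,\omega(B(u))$. So the pairs $(v,z)\in B(u)^2$ with $\ip vz\geqslant r^2/2$ have measure at least $r^2\omega(B(u))^2/2$. Integrate in $u$, use the Cauchy--Schwarz inequality, and then fix $z$. Since $\omega$ has mass at most $p$, we find a cap $U=\{u:\ip uz\geqslant r^2/2\}$ that contains edges of measure at least $\gamma_1=r^2\gamma^2/2$. By \eqref{deg}, $\omega(U)\leqslant H$.

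Let $P$ be the spectral projection of $\int_Uuu^\top d\omega$ for the eigenvalues above $\eta$. Then
\[\operatorname{rank}P\leqslant H/\eta,\qquad\int_{U^2}\ip u{(I_p-P)v}^2\,d\omega^2\leqslant\eta H.\]
For a small constant $\eta$, the edges in $U$ with $\ip{Pu}{Pv}\geqslant r_2$ have measure at least $\gamma_1/2$. Each of them has an end with $|Pu|^2\geqslant r_2$, so such points of $U$ have measure at least $\gamma_1/(4H)$. Split the unit ball of the range of $P$ into boundedly many pieces of diameter at most $\sqrt{r_2}-\sqrt{r_1}$. Sorting these points by the piece that contains $Pu$, and taking the heaviest class, gives \eqref{cluster}.

Removing $E$ destroys edges of measure at most $2H/r^2$. So repetition gives at least $\gamma_3p$ disjoint sets that satisfy \eqref{cluster} for $\nu$. Suppose that one of them contains exactly $N$ points of the Poisson process. Then the quadratic form of the Gram matrix of the process, at the normalized indicator of these points, is at least $Nr_1$. The normalized indicators for different sets are orthonormal. Take $N=\lceil(s+1)/r_1\rceil$. Convexity of $(\lambda-s)^+$ and passage to the limit give
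\[\int(\lambda-s)^+\,dm\geqslant\gamma_3e^{-tH}\frac{(t\gamma_2)^N}{N!}=\exp\big(-r_1^{-1}s\log s+O(s)\big).\]
By H\"older's inequality, the left side is at most $m(s,\infty)^{1-1/k}(\int\lambda^kdm)^{1/k}$ for every $k$. Let $s\to\infty$, then $k\to\infty$ and $r_1\uparrow R$. Together with \eqref{up}, this gives $-\log m(s,\infty)\sim R^{-1}s\log s$. Since $\mu(s,\infty)=m(s/c,\infty)$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} Z. Bai, J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{BZ} Z. Bai, W. Zhou, Large sample covariance matrices without independence structures in columns, \emph{Statist. Sinica} 18 (2008).
\bibitem{BC} F. Benaych-Georges, T. Cabanal-Duvillard, Marchenko--Pastur theorem and Bercovici--Pata bijections for heavy-tailed or localized vectors, arXiv:1204.5154.
\bibitem{Bo} M. Boedihardjo, Limit distributions of sample covariance matrices are compound free Poisson, arXiv:1511.00049.
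\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky, T. Vidick, The Aldous--Lyons conjecture I: Subgroup tests, arXiv:2408.00110.
\bibitem{BCV} L. Bowen, M. Chapman, T. Vidick, The Aldous--Lyons conjecture II: Undecidability, arXiv:2501.00173.
\bibitem{HN} H. Hatami, S. Norine, Undecidability of linear inequalities in graph homomorphism densities, \emph{J. Amer. Math. Soc.} 24 (2011).
\bibitem{J} Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.
\bibitem{LP} G. Last, M. D. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities, \emph{Probab. Theory Related Fields} 150 (2011).
\bibitem{MP} V. A. Marchenko, L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, \emph{Math. USSR-Sb.} 1 (1967).
\bibitem{MS} J. A. Mingo, R. Speicher, Sharp bounds for sums associated to graphs of matrices, \emph{J. Funct. Anal.} 262 (2012).
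\bibitem{PP} A. Pajor, L. Pastur, On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution, \emph{Studia Math.} 195 (2009).
\bibitem{S} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
\bibitem{X} X. Xie, Radial Marchenko--Pastur laws: projection characterizations and rigidity, arXiv:2609.08328.
\bibitem{Y1} P. Yaskov, A short proof of the Marchenko--Pastur theorem, arXiv:1506.04922.
\bibitem{Y2} P. Yaskov, The necessary and sufficient conditions in the Marchenko--Pastur theorem, arXiv:1511.02711.
\end{thebibliography}

\end{document}
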